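# The asymptotic minimax value of feedback in budget-constrained sampling with nonignorable nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surveys adapt their fieldwork largely because respondents may differ from nonrespondents. A recent exact comparison of static, response-adaptive and outcome-adaptive designs assumes that they do not. We remove that assumption. A Bernoulli mean is estimated under squared error through a fixed set of channels with known costs and a pathwise budget $B$, and response may depend on the outcome in an arbitrary, channel-specific way. The vector of response rates lies in a known upward closed finite union of polytopes, with guaranteed best rate $r\in(0,1)$. We prove that neither kind of feedback has asymptotic minimax value: for every $\varepsilon>0$ and all large $B$, a randomized static design with budget $(1+\varepsilon)B$ has smaller worst-case risk than every fully adaptive design with budget $B$. A geometric criterion decides whether the excess of the minimax risk over $(1-r)^2/4$ is of order $1/B$, with an explicit constant, or of order $B^{-1/2}$ up to logarithms. With at least two channels, the same equivalence holds for minimax regret under no restriction on the response rates. Randomization is essential: with $H$ channels, deterministic schedules can need a budget larger by a factor $H^{1-o(1)}$. Response feedback can be worth a factor $H$ in budget if nonresponse is assumed ignorable, or if upward closure is dropped.

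## 1. Introduction

What can a survey gain by reacting to its own data? Responsive designs shift effort between modes of contact while collection is under way, and controlling nonresponse error is one of their main purposes (Groves and Heeringa, 2006). A worst-case assessment of such designs should therefore allow nonresponse to cause bias.

Tao (2026) gave the question a precise form. Several channels reach the same population at different costs and unknown response rates, and every attempt is paid for. A design may use no feedback, feedback from response indicators, or feedback from outcomes as well. When response is independent of the outcome, Tao shows that outcome feedback has no minimax value under a symmetry condition, while response feedback can have positive value. Informative nonresponse is left open.

We let response depend on the outcome without restriction. One might expect both kinds of feedback to matter more. A poorly chosen channel now causes bias as well as variance, and response rates alone do not show which channel best reaches either outcome. We find that the opposite holds, for fixed channels and a growing budget. The results are these.

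1. *Static simulation* (Proposition 3.4). Locally, a randomized schedule with slightly more budget reproduces the expectation of a nearly minimax adaptive rule with half its variance, up to negligible errors.
2. *A classification of the excess risk* (Theorem 4.2). Suppose the set of possible response rates is upward closed and polyhedral, with guaranteed best rate $r\in(0,1)$. The minimax risk exceeds its limit either by $(K_\Gamma+o(1))/B$, with $K_\Gamma$ explicit, or by $B^{-1/2+o(1)}$. If any one channel may fall below $r$ while the others equal $r$, the exact order is $(B\log B)^{-1/2}$.
3. *Asymptotic minimaxity of static designs* (Theorem 5.1). For every such set and all costs, the excess risks of the three classes have ratio tending to one. Any fixed percentage of extra budget eventually outweighs all feedback. No symmetry is needed.
4. *Unrestricted response rates* (Theorem 5.3). For two or more channels, the same conclusions hold for minimax regret, with no assumption on the response mechanism.
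5. *The role of the hypotheses* (Theorem 6.1 and Proposition 7.1). The equivalence can fail by a budget factor nearly equal to the number of channels if randomization is forbidden. It can fail by that full factor if ignorability is imposed or upward closure is dropped.

The mechanism is that the mean is only partially identified. Bias then enters the worst-case risk linearly, so a design can afford much more variance than usual. A static design can guess the final allocation of an adaptive one and reweight. This preserves the bias but inflates the variance. The main step of the proof removes the inflation through a pointwise variance inequality for small shifts of the parameter.

Section 2 defines the experiment. Section 3 constructs the simulation, Section 4 classifies the excess risk, and Section 5 proves the equivalence. Sections 6 and 7 examine the hypotheses, and Section 8 discusses limitations.

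### 1.1 Relation to existing work

The design classes and the budget constraint are those of Tao (2026). That paper uses a factorization of the likelihood into outcome and response parts, which is unavailable here. Kadane, Wasilkowski and Woźniakowski (1988) prove that adaptation does not help in Gaussian linear problems. Our parameter sets are typically nonconvex and call for selection among channels, a task for which adaptation can help under other criteria (Jamieson et al., 2013).

The identified interval is an intersection of the bounds of Manski (1989, 1990). Dominitz and Manski (2017, 2024) compute the maximum mean squared error of its sample midpoint for a known response rate. The earlier of these papers also compares preplanned budget allocations between sampling processes of different quality. We optimize over all estimators and sequential designs, with unknown rates.

Estimation of intersection bounds from a given sample is studied by Hirano and Porter (2012), Chernozhukov, Lee and Rosen (2013) and Song (2014). The preprint *Point Estimation for Sensitivity Families* (2026) notes that a plug-in midpoint can affect regret at order $n^{-1/2}$ near a change of the binding bound. Our question is the comparison of designs at and below that order.

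Several ingredients are classical. Reducing bias by a factor $\sqrt{\log B}$ at a polynomial price in variance is an idea from nonsmooth functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). We implement it with a deconvolution kernel (Stefanski and Carroll, 1990). We also use the decomposition of Hoeffding (1948) and inverse-probability weighting (Horvitz and Thompson, 1952). Guessing an adaptive algorithm's choices is a familiar device in query complexity, as are lower bounds from polynomial derivative inequalities (Nisan and Szegedy, 1994). The contribution here is a simulation that loses no constant factor, and the resulting equivalence of design classes.

## 2. The experiment and the design classes

There are $H$ channels with known costs $c_h>0$. A contact to channel $h$ draws a fresh outcome $Y\sim\mathrm{Bernoulli}(p)$. The unit responds with an unknown probability that may depend on both $h$ and $Y$. We observe $Y$ after a response and the symbol $*$ otherwise.

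For $y=0,1$ let $q_{hy}$ be the probability of observing $y$, and put
$$\rho_h=q_{h0}+q_{h1},\qquad q_{h*}=1-\rho_h .$$
We regard $q=(q_{hy})$ as a point of $\mathbb R^{2H}$ with the supremum norm. Its *cells* are the $3H$ numbers $q_{h0},q_{h1},q_{h*}$, and $\mathcal D$ is the set where all cells are nonnegative.

Let $M_y(q)=\max_hq_{hy}$. A pair $(p,q)$ with $q\in\mathcal D$ is possible exactly when $M_1(q)\le p\le1-M_0(q)$. The midpoint and half-width of this interval are
$$m=\frac{1+M_1-M_0}{2},\qquad b=\frac{1-M_0-M_1}{2}.$$
Both are 1-Lipschitz on $\mathbb R^{2H}$. For a known nonempty closed set $\Gamma\subseteq[0,1]^H$ define
$$\mathcal Q=\{q\in\mathcal D:b(q)\ge0\},\qquad \mathcal Q_\Gamma=\{q\in\mathcal Q:\rho\in\Gamma\}.$$

A rule consists of a design, costing at most $B$ on every path, and an estimate $d$. Both may use an independent random seed, and $d$ may use all observations. Static designs ($S$) choose their schedule from the seed alone. Response-adaptive designs ($R$) may also use past response indicators. Fully adaptive designs ($F$) may use all past observations. For $C\in\{S,R,F\}$ let
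$$V_C(B)=\inf_{\text{rules in }C}\ \sup_{q\in\mathcal Q_\Gamma}\ \sup_{|p-m(q)|\le b(q)}\mathbb E_q(d-p)^2 .$$
Thus $V_F\le V_R\le V_S$. Projection allows us to assume $d\in[0,1]$.

We call $\Gamma$ *upward closed* if $\rho\in\Gamma$ and $\rho\le\rho'\le\mathbf 1$ imply $\rho'\in\Gamma$. This means that prior knowledge consists of guarantees that response rates are not too low. We call $\Gamma$ *polyhedral* if it is a finite union of closed convex polytopes. Examples with both properties are the upward closure of any finite set, and the guarantee that at least $k$ unidentified channels reach a given rate. Put
$$r=\min_{\rho\in\Gamma}\max_h\rho_h,\qquad \eta=\frac{1-r}{2},\qquad s=\eta-b=\frac{M_0+M_1-r}{2}.$$
We assume $0<r<1$. The slack $s$ is nonnegative on $\mathcal Q_\Gamma$. It vanishes at $q_{hy}=\rho_h/2$ whenever $\rho$ attains $r$.

Write $f(q)=\mathbb E_qd$ and $v(q)=\operatorname{Var}_qd$. The number of contacts is bounded, so $f$ is a polynomial. The largest risk compatible with $q$ is
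$$v+(b+|f-m|)^2=v+(\eta+|f-m|-s)^2. \tag{2.1}$$
Hence the *excess risk* $E_C(B)=V_C(B)-\eta^2$ is nonnegative. A rule with worst risk at most $\eta^2+e$ satisfies
$$v+2\eta\,(|f-m|-s)\le e\qquad\text{on }\mathcal Q_\Gamma. \tag{2.2}$$

All limits are taken as $B\to\infty$ with $H$, the costs and $\Gamma$ fixed. Set
$$\Lambda=\log B,\qquad \Delta=\Lambda B^{-1/2},\qquad \omega=(B\Lambda)^{-1/2}.$$
A quantity is *negligible* if it is $O(B^{-1/2}\Lambda^{-N})$ for every $N$.

Our upper bounds use a *pilot* of $n_0=\lfloor\gamma B/\sum_hc_h\rfloor$ contacts per channel, for a fixed $\gamma>0$, with empirical frequencies $\hat q$. The pilot is *accurate* if $\|\hat q-q\|\le\Delta$. By Hoeffding's inequality this fails with probability $O(B^{-2})$. It therefore suffices to bound conditional risks given an accurate pilot, before projecting the estimate onto $[0,1]$. The pilot affects only the estimate and never the schedule. When it is accurate,
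$$s(\hat q)>2\Delta\ \Longrightarrow\ |m(\hat q)-p|\le\eta,\qquad s(\hat q)\le2\Delta\ \Longrightarrow\ s(q)\le3\Delta. \tag{2.3}$$

## 3. Static simulation of an adaptive rule

Consider a fixed schedule $n=(n_1,\dots,n_H)$. The expectations of its statistics form the space $\mathcal P_n$ of polynomials of degree at most $n_h$ in $(q_{h0},q_{h1})$ for each $h$. The cell counts are complete and sufficient over $\mathcal D$. Each $F\in\mathcal P_n$ therefore has a unique unbiased estimator $\widehat F_n$ based on these counts, and it has the least second moment at every $q$. Define the seminorm
$$\|F\|_{n,q}=(\mathbb E_q\widehat F_n^{\,2})^{1/2}.$$

**Lemma 3.1 (Affine changes).** *Let $Tx=tx+z$ with $t\ge1$. Suppose that $q,Tq\in\mathcal D$ and that each cell of $q$ is at most $\lambda\ge1$ times the corresponding cell of $Tq$. If $F\in\mathcal P_n$ and $n'\ge\lambda t^2n$, then*
$$\|F\circ T\|_{n',q}\le\|F\|_{n,Tq}.$$

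*Proof.* Let $Z_{hi}\in\{0,1\}^2$ indicate which outcome, if any, is observed at the $i$th contact to channel $h$. Let $\Sigma_h(q)$ be its covariance matrix. Expand $F(x)$ about $q$, and replace each factor $(x_h-q_h)^{\otimes k_h}$ by the average of $\bigotimes_{l\le k_h}(Z_{hi_l}-q_h)$ over distinct indices $i_l$. The result is unbiased at every $x$ and symmetric within channels, so it equals $\widehat F_n$. Terms with different index sets are orthogonal under $q$. Hence
$$\|F\|_{n,q}^2=\sum_{0\le k\le n}\frac{\big\langle D^kF(q),\ \bigotimes_h\Sigma_h(q)^{\otimes k_h}D^kF(q)\big\rangle}{\prod_hk_h!\,(n_h)_{k_h}}. \tag{3.1}$$
Here $D^kF$ is the derivative tensor of order $k_h$ in channel $h$, and $(n)_k$ is a falling factorial.

A variance is a minimum of mean squares, so the cell inequalities give $\Sigma_h(q)\preceq\lambda\Sigma_h(Tq)$. Also $D^k(F\circ T)(q)=t^{|k|}D^kF(Tq)$ and $(n'_h)_{k_h}\ge(\lambda t^2)^{k_h}(n_h)_{k_h}$. Compare the two instances of (3.1) term by term. ∎

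If $q$ has positive cells and $u\in\mathbb C^{2H}$, put $u_{h*}=-u_{h0}-u_{h1}$ and
$$\chi_h^2(u)=\sum_{x\in\{0,1,*\}}|u_{hx}|^2/q_{hx}.$$
The next inequality involves the second moment at the single point $q$. This matters because an adaptive rule may have much larger variance at nearby points.

**Lemma 3.2 (Small shifts).** *Let $q$ have positive cells, let $F\in\mathcal P_n$ and $0<\gamma<1$, and let $n'\ge(1-\gamma)^{-2}n$. For $u\in\mathbb R^{2H}$,*
$$\|F(\cdot+u)-F\|_{n',q}^2\le\Big\{\exp\Big(\gamma^{-1}\sum_hn_h\chi_h^2(u)\Big)-1\Big\}\,\|F\|_{n,q}^2 .$$

*Proof.* Let $X$ be a sample from schedule $n$ with parameter $q'$. Independently, with probability $\gamma$, replace each observation by a synthetic draw from the same channel under $q$. The resulting sample $\tilde X$ has parameter $Aq'=(1-\gamma)q'+\gamma q$.

Let $L$ be the product of the factors $1+u_{hx}/(\gamma q_{hx})$ over the synthetic draws, where $h$ is the channel and $x$ the symbol drawn. Then $L$ is independent of $X$, and
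$$\mathbb EL=1,\qquad \mathbb EL^2=\prod_h\{1+\chi_h^2(u)/\gamma\}^{n_h}.$$
Weighting by $L$ changes the cell masses of each observation from $Aq'$ to $Aq'+u$. Unbiasedness of $\widehat F_n$ is a polynomial identity, so $\mathbb E[\widehat F_n(\tilde X)L]=F(Aq'+u)$.

Put $G=F(\cdot+u)-F$. The statistic $\mathbb E[\widehat F_n(\tilde X)(L-1)\mid X]$ is thus unbiased for $G\circ A$. By conditional Cauchy–Schwarz, its square is at most $\mathbb E[\widehat F_n(\tilde X)^2\mid X]\operatorname{Var}L$. Taking expectations at $q'=q$ gives
$$\|G\circ A\|_{n,q}^2\le\|F\|_{n,q}^2\operatorname{Var}L.$$
Finally apply Lemma 3.1 to $G\circ A$, with $\lambda=1$ and the map $A^{-1}$, which fixes $q$. ∎

An *auxiliary sample* is a further set of $n_0$ contacts per channel.

**Lemma 3.3 (Smooth targets).** *Let $G=G_B:\mathbb R^{2H}\to\mathbb R$ have Lipschitz constant $O(\Lambda)$. The pilot and an auxiliary sample yield an estimator whose conditional variance, given an accurate pilot, is $O(B^{-3/4})$. If the derivatives of $G$ of order $k\ge1$ are bounded by $A_k$, its conditional bias for $G(q)$ is at most $C_kA_k\omega^k$ plus a negligible term. For $k=1$ a Lipschitz bound suffices. The estimator does not depend on $k$, and $C_k$ depends only on $k,H,\gamma$ and the costs.*

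*Proof.* Choose a real Schwartz function $\Psi$ whose Fourier transform equals one near zero and vanishes outside the Euclidean ball of radius $\sigma$. Take the constant $\sigma$ so small that $\sigma^2B/n_0\le1/5$ for large $B$. Put $\Psi_\omega=\omega^{-2H}\Psi(\cdot/\omega)$. The kernel has integral one and vanishing higher moments, so Taylor's theorem gives $|\Psi_\omega*G-G|\le C_kA_k\omega^k$.

Let $g(x)=\{G(x)-G(\hat q)\}\mathbf 1\{\|x-\hat q\|\le2\Delta\}$. The points removed by the indicator lie at distance at least $\Delta=\Lambda^{3/2}\omega$ from $q$. By the rapid decay of $\Psi$, the difference between $G(\hat q)+\Psi_\omega*g(q)$ and $\Psi_\omega*G(q)$ is negligible.

Fourier inversion gives $\Psi_\omega*g(x)=\int e^{\mathrm i\xi\cdot x}\nu(\xi)\,d\xi$, where $\nu$ is supported on $|\xi|_2\le\sigma/\omega$ and
$$\|\nu\|_1\le C\omega^{-2H}\|g\|_1=O(B^{-1/2}\Lambda^{3H+2}).$$
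Let $\bar q$ denote the auxiliary frequencies and let $\Sigma$ be the block-diagonal matrix with blocks $\Sigma_h$. Use the estimator
$$G(\hat q)+\operatorname{Re}\int\exp\Big(\mathrm i\xi\cdot\bar q+\frac{\xi^{\top}\Sigma(\hat q)\xi}{2n_0}\Big)\nu(\xi)\,d\xi .$$
Since $\Sigma\preceq I$, the exponential has modulus at most $B^{1/10}$. The integral is therefore $O(B^{-3/8})$, which proves the variance bound.

Uniformly on the support of $\nu$,
$$\mathbb E_qe^{\mathrm i\xi\cdot\bar q}=\exp\Big(\mathrm i\xi\cdot q-\frac{\xi^{\top}\Sigma(q)\xi}{2n_0}+O(|\xi|_2^3/n_0^2)\Big),$$
and $\Sigma(\hat q)-\Sigma(q)=O(\Delta)$. The conditional mean of the integral thus differs from $\Psi_\omega*g(q)$ by $O(\Lambda^2B^{-1/2}\|\nu\|_1)$, which is negligible. ∎

Taking $G=m$ and $\gamma=1/2$, and using (2.1), we obtain a static rule with
$$\mathbb E_q(d-p)^2\le b(q)^2+O(\omega)\qquad\text{uniformly on }\mathcal Q. \tag{3.2}$$
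In particular $E_S(B)=O(\omega)$ for every $\Gamma$.

Fix $t\in[1/2,2]$ and $\gamma>0$. A *chart* at $q^0\in\mathcal D$ consists of the intersection $U$ of $\mathcal D$ with a closed ball about $q^0$, and a map
$$Tq=q^0+t(q-q^0)+z.$$
We require that, for all $q,q'\in U$, the cells of $Tq$ are positive and each cell of $q'$ is at most $1+\gamma$ times the corresponding cell of $Tq$. Charts do not depend on $B$. The translation $z$ moves the parameter away from empty cells, and the factor $t$ will trade budget against accuracy.

**Proposition 3.4 (Local simulation).** *Let $t\in[1/2,2]$ and $\beta>\max(t,t^2)$. For every sufficiently small $\gamma>0$ there is a randomized schedule, containing a pilot and an auxiliary sample, whose cost exceeds $\beta B$ with probability $O(B^{-2})$ and which has the following property.*

*Take any chart $(U,T)$ and any fully adaptive rule with budget $B$, mean $f$ and variance $v$. There is a statistic $D$ of the schedule such that*
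$$\mathbb E_q(D\mid\hat q)=f(Tq)+\text{negligible},\qquad \operatorname{Var}_q(D\mid\hat q)\le\tfrac12v(Tq)+\text{negligible},$$
*whenever $q\in U$, the pilot is accurate, and*
$$|f-m|\le8\Delta\quad\text{on }\ Tq+[0,B^{-1/2}]^{2H}. \tag{3.3}$$
*The errors are uniform in the rule, $q$ and $\hat q$.*

*Proof.* **Decomposition by final allocation.** Put $k_0=\lceil H/\gamma\rceil$. Let $J$ be the set of positive integer vectors $j$ with $\sum_hj_h\le k_0+H$. Its size does not depend on $B$. The schedule $n_h^j=\lfloor j_hB/(k_0c_h)\rfloor$ costs at most $(1+\gamma)B$.

Let $N_h$ be the number of contacts that the adaptive rule makes to channel $h$. The events
$$\mathcal A_j=\{\lfloor k_0c_hN_h/B\rfloor+1=j_h\text{ for all }h\},\qquad j\in J,$$
partition its sample space, and $N\le n^j$ on $\mathcal A_j$.

Condition on the pilot, put $a=m(T\hat q)$, and define $F_j(x)=\mathbb E_x[(d-a)\mathbf 1_{\mathcal A_j}]$. The variable $(d-a)\mathbf 1_{\mathcal A_j}$ can be generated from schedule $n^j$: run the adaptive rule on the stored observations, and return zero if it requests an unavailable observation or ends outside $\mathcal A_j$. Consequently $F_j\in\mathcal P_{n^j}$, and
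$$\sum_jF_j=f-a,\qquad \sum_j\|F_j\|_{n^j,Tq}^2\le v(Tq)+\{f(Tq)-a\}^2\le v(Tq)+100\Delta^2. \tag{3.4}$$

**Subtraction of a local average.** Let $\kappa$ be a fixed smooth probability density supported in the unit cube, rescaled to $[0,\ell B^{-1/2}]^{2H}$, where $0<\ell\le1$. Write $\kappa F(x)=\int F(x+u)\kappa(u)\,du$ and $G_j=F_j-\kappa F_j$.

The cells of $Tq$ are bounded below on $U$. Put $\tilde n^j=\lceil(1-\gamma)^{-2}n^j\rceil$. Lemma 3.2 and Minkowski's inequality give
$$\|G_j\|_{\tilde n^j,Tq}^2\le(e^{C\ell^2}-1)\|F_j\|_{n^j,Tq}^2\le\frac1{2|J|}\|F_j\|_{n^j,Tq}^2, \tag{3.5}$$
once $\ell$ is a sufficiently small constant, depending on the chart and on $\gamma$.

**The schedule.** Draw $j$ uniformly from $J$ and put $\hat n^j=\lceil(1+\gamma)\max(1,t^2)\,\tilde n^j\rceil$.

If $t\ge1$, make these contacts and estimate $G_j\circ T$ by its unbiased count estimator.

If $t<1$, make each of these contacts independently with probability $t$, as decided by the seed. At the estimation stage, replace the omitted observations by synthetic draws under $q^0$. The completed sample has parameter $q'=q^0+t(q-q^0)\in U$, and $Tq=q'+z$. Use it to estimate $G_j(\cdot+z)$.

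In both cases the schedule does not depend on the chart. Including the pilot and the auxiliary sample, it costs at most $\{\max(t,t^2)+O(\gamma)\}B+O(1)$, except with exponentially small probability. This is below $\beta B$ for small $\gamma$ and large $B$.

Let $D_1$ be $|J|$ times the estimate just described. Its mean is $\sum_jG_j(Tq)=(f-\kappa f)(Tq)$. By Lemma 3.1, (3.4) and (3.5),
$$\mathbb E D_1^2\le|J|\sum_j\|G_j\|_{\tilde n^j,Tq}^2\le\tfrac12v(Tq)+50\Delta^2.$$

**Restoration of the local average.** Define $\tilde f$ on $\mathbb R^{2H}$ by truncating $f$ to $[m-8\Delta,m+8\Delta]$. By (3.3), $\kappa\tilde f(Tq)=\kappa f(Tq)$. Since $m$ is Lipschitz and $|\tilde f-m|\le8\Delta$, differentiating the kernel shows that the derivatives of $\kappa\tilde f$ of order $k\ge1$ are $O(\Lambda B^{(k-1)/2})$.

Let $D_2$ be the estimator of Lemma 3.3 for $(\kappa\tilde f)\circ T$. Its bias is $O(B^{-1/2}\Lambda^{1-k/2})$ for every $k$, so both its bias and its variance are negligible. Given the pilot, it is independent of $D_1$. Take $D=D_1+D_2$. ∎

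## 4. A classification of the excess risk

Let $\Gamma$ be upward closed and polyhedral. It contains $r\mathbf 1$, and near that point it coincides with $r\mathbf 1+\mathcal K$ for a cone $\mathcal K\supseteq\mathbb R_+^H$, which need not be convex. Define
$$W=\Big\{w\in\mathbb R_+^H:\ \sum_hw_h=1,\ \ w\cdot x\ge0\text{ for all }x\in\mathcal K\Big\}.$$
Thus $W$ consists of the fixed mixtures of channels whose response rate is guaranteed to be at least $r$ near $r\mathbf 1$.

The lower bounds rest on the following consequence of the Markov and Bernstein inequalities.

**Lemma 4.1.** *Let $n>0$ and $\lambda=\sqrt{\Lambda/n}$. Take either $I=[0,\lambda]$ and $\theta=\lambda/\Lambda^2$, or $I=[-\lambda,\lambda]$ and $\theta=\lambda/\Lambda$. Suppose that a real polynomial $\varphi$ satisfies*
$$|\varphi(\xi)|\le e^{C_0n|\xi|^2}\ \text{ on }\mathbb C,\qquad |\varphi(\xi)|\le\bar e+C_0|\xi|\ \text{ on }I.$$
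*There is $c_0\in(0,1)$, depending only on $C_0$, such that the following hold for large $B$ whenever $B^{-2}\le\bar e\le c_0\theta$.*

1. *If $\varphi(\xi)\le\bar e+a\xi$ on $[0,\lambda]$, then $\varphi'(0)\le a+C\sqrt{\bar e/\theta}$.*
2. *If $|\varphi|\le\bar e$ on $[0,\lambda]$, then $|\varphi'(0)|\le C_k(\bar e/\theta)^{k/(k+1)}$ for each fixed $k\ge1$.*

*The constants depend only on $C_0$ and $k$.*

*Proof.* Apply Cauchy's estimate on $|\xi|=2\lambda$. The Taylor polynomial of degree $\nu$ approximates $\varphi$ on $I$ within $B^{4C_0}2^{-\nu}$. Choose $\nu=O(\Lambda)$ to make this at most $B^{-2}$, and write that polynomial as $\varphi(0)+\xi Q(\xi)$. Then $Q(0)=\varphi'(0)$, and $|Q(\xi)|\le C_0+3$ for $\xi\in I$ with $|\xi|\ge\bar e$.

Markov's inequality bounds $|Q^{(k)}|$ on $[0,\lambda]$ by $(2\nu^2/\lambda)^k\sup_{[0,\lambda]}|Q|$. Bernstein's inequality bounds it on $[-\lambda/2,\lambda/2]$ by $C_k(\nu/\lambda)^k\sup_{[-\lambda,\lambda]}|Q|$ (DeVore and Lorentz, 1993, Chapter 4). In either case,
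$$\sup_{I/2}|Q^{(k)}|\le C_k\theta^{-k}\sup_I|Q|.$$
The case $k=1$ gives $\sup_I|Q|\le C_0+3+C_1(\bar e/\theta)\sup_I|Q|$. For small $c_0$, it follows that $\sup_I|Q|\le2C_0+6$.

For the first claim, $Q(0)\le a+3\bar e/\xi+C\xi/\theta$. Take $\xi=\sqrt{\bar e\theta}$.

For the second, the $k$th forward difference of $Q$ at zero with step $\xi$ gives $|Q(0)|\le3\cdot2^k\bar e/\xi+C_k(\xi/\theta)^k$. Take $\xi=\theta(\bar e/\theta)^{1/(k+1)}$. ∎

**Theorem 4.2 (Two regimes).** *Let $\Gamma$ be upward closed and polyhedral, with $0<r<1$. The following hold for each $C\in\{S,R,F\}$.*

*(a) If $W\ne\varnothing$, then*
$$BE_C(B)\longrightarrow K_\Gamma=\frac r4\min_{w\in W}\Big(\sum_hw_h\sqrt{c_h}\Big)^2.$$

*(b) If $W=\varnothing$, there are positive constants $a_1,a_2$ such that, for large $B$,*
$$a_1B^{-1/2}\Lambda^{-3/2}\le E_C(B)\le a_2B^{-1/2}\Lambda^{-1/2}.$$

*(c) If $\mathcal K$ contains the negative of every coordinate vector, then $E_C(B)\asymp(B\log B)^{-1/2}$.*

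Part (c) covers the guarantee that at least $k$ of the $H$ channels reach rate $r$, for $1\le k<H$. It also covers the upward closure of a swapped pair of distinct rates below one, the analogue of Tao's two-channel experiment.

*Proof.* **Behaviour at a central point.** Let $q^*$ have all coordinates equal to $r/2$. Take a fully adaptive rule with worst risk at most $\eta^2+e$, where $e=E_F(B)+B^{-2}$. Put $\bar e=e/(2\eta)$ and $g=\nabla f(q^*)$.

For $u\in\mathbb C^{2H}$, let $\mathcal I(u)$ be the largest value of $\sum_hN_h\chi_h^2(u)$ over the possible paths, with $\chi_h^2$ computed at $q^*$. The budget gives $\mathcal I(u)\le B\max_h\chi_h^2(u)/c_h$.

Let $L_u$ be the product of $1+u_{hx}/q^*_{hx}$ over the observed contacts. Under $q^*$ each factor has conditional mean one and conditional squared modulus of mean $1+\chi_h^2(u)$. Successive conditioning gives $\mathbb EL_u=1$ and $\mathbb E|L_u|^2\le e^{\mathcal I(u)}$. Also $f(q^*+u)=\mathbb E_{q^*}[dL_u]$. Cauchy–Schwarz therefore yields
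$$|f(q^*+u)-\tfrac12|\le e^{\mathcal I(u)/2},\qquad (g\cdot u)^2\le v(q^*)\,\mathcal I(u)\quad(u\text{ real in the second bound}). \tag{4.1}$$
The second bound follows by applying Cauchy–Schwarz to the covariance of $d$ and $L_{\xi u}$ and letting $\xi\to0$.

Write a real direction as $u=(u_0,u_1)\in\mathbb R^H\times\mathbb R^H$, and call it feasible if $u_0+u_1\in\mathcal K$. Then $q^*+\xi u\in\mathcal Q_\Gamma$ for small $\xi\ge0$, and (2.2) gives
$$-\xi\max_hu_{h0}-\bar e\ \le\ f(q^*+\xi u)-\tfrac12\ \le\ \xi\max_hu_{h1}+\bar e. \tag{4.2}$$

**Limiting gradients.** Suppose that $e=o(B^{-1/2}\Lambda^{-3/2})$ along a sequence of budgets. Apply the first claim of Lemma 4.1 to the middle term of (4.2) and to its negative, with $n=B$ and $I=[0,\lambda]$. For each fixed feasible $u$,
$$-\max_hu_{h0}-o(1)\le g\cdot u\le\max_hu_{h1}+o(1).$$
The coordinate directions are feasible, so $g$ stays bounded. Let $(g_0,g_1)$ be a subsequential limit and put $w=g_1-g_0$.

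For $x\in\mathcal K$, the directions $(x,0)$ and $(0,x)$ give $g_0\cdot x\le0\le g_1\cdot x$. Hence $w\cdot x\ge0$, and in particular $w\ge0$. The direction $u^*=(-\mathbf 1,\mathbf 1)$ gives $\sum_hw_h=1$. Thus $w\in W$. If $W$ is empty, no such sequence of budgets exists. Together with (3.2), this proves (b).

**Proof of (c).** The hypothesis forces $H\ge2$. Suppose that $e=o(\omega)$ along a sequence. The coordinate directions and $u^*$ are now feasible with both signs, so Lemma 4.1 applies with $I=[-\lambda,\lambda]$ and $\theta=\omega$. For a negative coordinate direction both maxima in (4.2) vanish, and the second claim of the lemma gives $g\to0$. The first claim gives $g\cdot u^*\to1$, a contradiction. The upper bound is again (3.2).

**Proof of (a).** Fix a minimizing $w\in W$. We first show that $w\cdot\rho\ge r$ for all $\rho\in\Gamma$ with $\max_h\rho_h\le r+\delta_0$, if $\delta_0$ is small.

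Let $\Gamma$ agree with $r\mathbf 1+\mathcal K$ within distance $\delta_1$ of $r\mathbf 1$, and take $0<\delta_0<\delta_1\min\{w_h:w_h>0\}$. The vector $\rho'_h=\max(\rho_h,r-\delta_1)$ lies in $\Gamma$ and in that neighbourhood, so $w\cdot\rho'\ge r$. If $\rho_h<r-\delta_1$ for some $h$ with $w_h>0$, then $w\cdot\rho'\le r+\delta_0-w_h\delta_1<r$, which is impossible. Hence $w\cdot\rho=w\cdot\rho'\ge r$.

Take a pilot, and spend a further $(1-2\gamma)B+O(1)$ on sample sizes $n_h$ proportional to $w_h/\sqrt{c_h}$, rounded up. If $s(\hat q)>2\Delta$, report $m(\hat q)$. Otherwise report the empirical version of $\sum_hw_hm_h$, where
$$m_h=\frac{1+q_{h1}-q_{h0}}2,\qquad |m_h-p|\le\frac{1-\rho_h}2. \tag{4.3}$$
In the second case (2.3) gives $\max_h\rho_h\le r+6\Delta$. The absolute bias is then at most $(1-w\cdot\rho)/2\le\eta$. The variance is at most
$$\sum_{h:\,w_h>0}\frac{w_h^2\rho_h}{4n_h}\le\frac{K_\Gamma+o(1)}{(1-2\gamma)B}.$$
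Letting $\gamma\downarrow0$ gives $\limsup BE_S(B)\le K_\Gamma$.

In particular $e=O(1/B)$, so every subsequential limit of $g$ yields an element of $W$. Take $u_{h1}=-u_{h0}=\sqrt{c_h}$, for which $\mathcal I(u)\le4B/r$. By (2.2) and (4.1),
$$Be\ge Bv(q^*)\ge\frac r4(g\cdot u)^2\ge K_\Gamma-o(1).\qquad\blacksquare$$

## 5. Asymptotic minimaxity of static designs

**Theorem 5.1 (Equivalence of the design classes).** *Let $\Gamma$ be upward closed and polyhedral, with $0<r<1$, and let the costs be arbitrary. Then*
$$\lim_{B\to\infty}\frac{V_S(B)-\eta^2}{V_F(B)-\eta^2}=1.$$
*Moreover, for every $\varepsilon>0$ and all sufficiently large $B$,*
$$V_S\big((1+\varepsilon)B\big)<V_F(B).$$
*If $\Gamma$ is only closed and upward closed, with $0<r<1$, then $V_S((1+\varepsilon)B)\le V_F(B)+O(B^{-1/2}\Lambda^{-N})$ for every $N$.*

**Idea of the proof.** Only parameters with almost no slack can contribute to the excess risk. Near them we simulate a nearly optimal adaptive rule. Proposition 3.4 needs control of that rule only at parameters with slightly higher response rates, and upward closure supplies it. A polyhedral model is locally invariant under dilation. Simulating at a dilated parameter and scaling back divides the excess risk by $t$, at the price of multiplying the budget by about $\max(t,t^2)$. Theorem 4.2 then shows that the simulation error is of lower order, or else gives the conclusion directly.

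*Proof.* We show that, for $t\in[1/2,2]$ and $\beta>\max(t,t^2)$,
$$E_S(\beta B)\le E_F(B)/t+\text{negligible}. \tag{5.1}$$
Polyhedrality will be used only when $t\ne1$. Fix $\gamma$ and the schedule of Proposition 3.4. On the pre-data event that this schedule is too expensive, make no contacts and report $1/2$. This changes the risk by $O(B^{-2})$.

**Charts.** Let $q^0\in\mathcal Q_\Gamma$ have $s(q^0)=0$. Then $M_0+M_1=r$ at $q^0$, so every nonresponse cell is at least $1-r$. Interchanging the outcome labels if necessary, assume $M_0(q^0)>0$. For a small $\zeta>0$ define
$$z_{h1}=\zeta,\qquad z_{h0}=\begin{cases}-\zeta,&q^0_{h0}>0,\\ \ \ \zeta,&q^0_{h0}=0.\end{cases}$$
Choose $\zeta<M_0(q^0)/3$ so small that every cell of $q^0$ is strictly less than $1+\gamma$ times the corresponding cell of $q^0+z$. By continuity, $Tq=q^0+t(q-q^0)+z$ defines a chart on a sufficiently small $U$.

Near $q^0$, translation by $z$ raises $M_1$ by $\zeta$ and lowers $M_0$ by $\zeta$. It lowers no response rate. By upward closure it maps nearby points of $\mathcal Q_\Gamma$ into $\mathcal Q_\Gamma$.

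If $\Gamma$ is polyhedral, then $\mathcal Q_\Gamma$ is a finite union of polytopes. It is therefore locally invariant under dilation about $q^0$. The functions $M_y-M_y(q^0)$ are locally positively homogeneous about $q^0$. After shrinking $U$ we thus have, for $q\in U\cap\mathcal Q_\Gamma$,
$$Tq\in\mathcal Q_\Gamma,\qquad s(Tq)=t\,s(q),\qquad m(Tq)-m(Tq^0)=t\{m(q)-m(q^0)\}. \tag{5.2}$$

Cover the compact set $\{q\in\mathcal Q_\Gamma:s(q)=0\}$ by finitely many open balls, each concentric with a chart and of one third its radius. For large $B$ these balls also cover $\{q\in\mathcal Q_\Gamma:s(q)\le3\Delta\}$.

**The estimator.** If $s(\hat q)>2\Delta$, report $m(\hat q)$. By (2.3) its loss is at most $\eta^2$.

Otherwise $s(q)\le3\Delta$. Select the first chart whose centre is within two thirds of its radius from $\hat q$. For large $B$ such a chart exists, and it contains $q$.

Take a fully adaptive rule with budget $B$ and worst risk at most $\eta^2+e$, where $e=E_F(B)+B^{-2}=O(\omega)$. On the cube $Tq+[0,B^{-1/2}]^{2H}$ we have $s\le7\Delta<\eta$. By upward closure this cube lies in $\mathcal Q_\Gamma$. There (2.2) gives $|f-m|\le s+e/(2\eta)\le8\Delta$, which is (3.3). With $D$ from Proposition 3.4, report
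$$d'=m(q^0)+\frac{D-m(Tq^0)}t .$$

**Its risk.** Let $f'$ and $v'$ be the conditional mean and variance of $d'$. Put
$$x=|f(Tq)-m(Tq)|-s(Tq),\qquad x'=|f'-m(q)|-s(q).$$
By (5.2), $x'=x/t$ up to a negligible error. In particular $x'^2=O(\Delta^2)$ is negligible. Since $t\ge1/2$, we also have $v'\le v(Tq)/t$ up to a negligible error. By (2.1) and (2.2), the conditional risk exceeds $\eta^2$ by at most
$$v'+2\eta x'+x'^2\le\frac{v(Tq)+2\eta x}{t}+\text{negligible}\le\frac et+\text{negligible}.$$
This proves (5.1). The case $t=1$ is the last assertion of the theorem.

**Conclusion for polyhedral sets.** If $W\ne\varnothing$, both remaining assertions follow from Theorem 4.2(a), because $K_\Gamma>0$.

If $W=\varnothing$, Theorem 4.2(b) shows that negligible terms are $o(E_F(B))$. Hence (5.1) gives
$$\limsup_{B\to\infty}\frac{E_S(\beta B)}{E_F(B)}\le\frac1t.$$
Take $\beta=1$ and let $t\uparrow1$ to obtain the limit. Take $\beta=1+\varepsilon$ and $t\in(1,2]$ with $t^2<\beta$ to obtain the strict inequality. ∎

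**Remark 5.2.** The values $V_C$ are unchanged if $Y$ may have any distribution on $[0,1]$. Binary outcomes form a submodel. Conversely, the seed can replace each observed $Y$ by a $\mathrm{Bernoulli}(Y)$ variable, which preserves the mean, the response rates and the design class. Theorems 4.2 and 5.1 therefore hold for such outcomes.

### 5.1 Unrestricted response rates

With no restriction on $\rho$, the minimax risk is $1/4$ at every budget. The natural criterion is then regret against a statistician who knows $q$, and whose best worst-case risk is $b(q)^2$:
$$\mathcal R_C(B)=\inf_{\text{rules in }C}\ \sup_{q\in\mathcal Q}\Big\{\sup_{|p-m(q)|\le b(q)}\mathbb E_q(d-p)^2-b(q)^2\Big\}.$$
This criterion requires accuracy even when different channels attain $M_0$ and $M_1$ and all response rates coincide. In that situation only outcomes can reveal which channels matter.

**Theorem 5.3 (Regret equivalence).** *For $H\ge2$ and arbitrary costs,*
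$$\mathcal R_F(B)\asymp(B\log B)^{-1/2},\qquad \frac{\mathcal R_S(B)}{\mathcal R_F(B)}\to1 .$$
*For every $\varepsilon>0$ and all large $B$, $\mathcal R_S((1+\varepsilon)B)<\mathcal R_F(B)$.*

*Proof.* The upper bound on the order is (3.2). For $\Gamma=\{\max_h\rho_h\ge1/2\}$ we have $E_F\le\mathcal R_F$, so Theorem 4.2(c) gives the lower bound.

Take a fully adaptive rule with regret at most $e=\mathcal R_F(B)+B^{-2}$. By (2.1),
$$v+2b\,|f-m|\le e\qquad\text{on }\mathcal Q. \tag{5.3}$$
Fix $t$, $\beta$ and a small $\gamma$, and use the schedule of Proposition 3.4 as before. We specify an estimator near each $q^0\in\mathcal Q$.

If $b(q^0)=0$, use Lemma 3.3 with $G=m$. The conditional regret is at most $Cb(q)\omega+o(\omega)$. On a small enough neighbourhood this is at most $\gamma\omega+o(\omega)$.

If $b(q^0)>0$, the nonresponse cells of $q^0$ are positive. Take $z=\zeta\mathbf 1$. For small $\zeta$ and $U$, this gives a chart on which the last identity of (5.2) holds, and on which
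$$b(Tq)\ge b(q^0)/2,\qquad b(q)\le(1+\gamma)\,b(Tq).$$
Then (5.3) gives $|f-m|=O(\omega)$ on the cube in (3.3). The estimator $d'$ of the preceding proof has conditional regret at most
$$\frac{v(Tq)+2b(q)\,|f(Tq)-m(Tq)|}{t}+o(\omega)\le\frac{(1+\gamma)e}{t}+o(\omega).$$

Cover $\mathcal Q$ by finitely many of these neighbourhoods and select one with the pilot, as before. Since $\gamma$ is arbitrarily small and $\mathcal R_F\asymp\omega$, we obtain $\limsup\mathcal R_S(\beta B)/\mathcal R_F(B)\le1/t$. The same two choices of $(t,\beta)$ finish the proof. ∎

## 6. Randomization cannot be removed

Let $E_{\det}(B)$ be the excess risk when the schedule must be deterministic and the estimator is arbitrary. A deterministic schedule with budget $HB$ can imitate every adaptive design with budget $B$, by spending up to $B$ on each channel. This loss is nearly attained.

**Theorem 6.1.** *Let $H\ge2$, $c_h=1$ and $0<r<1$. Let $\Gamma$ be the set of vectors with at most one coordinate below $r$. For every integer $k\ge2$ there are positive constants $a_k,A_k$, depending only on $k$ and $r$, such that*
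$$\limsup_{B\to\infty}\frac{E_S(B)}\omega\le A_kH^{-1+1/k},\qquad \liminf_{B\to\infty}\frac{E_{\det}(B)}\omega\ge a_kH^{-1/2-1/k}.$$
*Consequently, a fixed multiple of the budget that lets deterministic schedules match $V_S(B)$ for all large $B$ must be at least $(a_k/A_k)^2H^{1-4/k}$.*

*Proof.* For the upper bound, choose a pair of channels $\{h,h'\}$ uniformly and spend the budget on that pair. With $m_h$ as in (4.3), put $\phi(x)=\sqrt{x^2+a^2\omega^2}$ and
$$G=\frac{m_h+m_{h'}}2+\frac{\phi(q_{h1}-q_{h'1})-\phi(q_{h0}-q_{h'0})}4 .$$
Since $\phi$ is 1-Lipschitz, $G$ lies between $m_h$ and $m_{h'}$. Thus $|G-p|\le\eta$ when both rates are at least $r$, which happens with probability at least $1-2/H$.

Replacing $\phi$ by the absolute value gives the midpoint of the interval identified by the pair. At least one of the two rates is at least $r$, so $|G-p|\le\eta+a\omega$ in every case.

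The derivatives of $G$ of order $k$ are at most $C_k(a\omega)^{1-k}$. Lemma 3.3, applied with two channels and $\gamma=1/2$, gives
$$E_S(B)\le C_k\big(a/H+a^{1-k}\big)\omega+o(\omega).$$
Take $a=H^{1/k}$.

For the lower bound, take a deterministic rule with excess at most $e=E_{\det}(B)+B^{-2}$. Define $\bar e$, $g$ and $u^*$ as in Section 4. Add $\lceil B/H\rceil$ ignored contacts to each channel, so that $n_h\ge B/H$ and $\sum_hn_h\le3B$.

By (4.1) and (4.2), the growth conditions of Lemma 4.1 hold on the two-sided interval. They hold with $n=n_h$ in a coordinate direction of channel $h$, and with $n=3B$ in the direction $u^*$. The constant $C_0$ depends only on $r$, and $\theta\ge\omega/\sqrt3$ in each case.

We may assume that $\bar e/\omega$ is below a small constant depending only on $r$, since otherwise there is nothing to prove. The first claim of the lemma then gives $g\cdot u^*\ge1/2$. The second claim and concavity give
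$$\frac12\le\sum_{h,y}|g_{hy}|\le C_k\sum_h\big(\bar e\sqrt{n_h\Lambda}\big)^{k/(k+1)}\le C_kH\big(\bar e\sqrt{3B\Lambda/H}\big)^{k/(k+1)}.$$
Solving for $\bar e$ proves the lower bound. Multiplying the budget by a fixed $\mu$ divides $\omega$ asymptotically by $\sqrt\mu$, which gives the last statement. ∎

## 7. When feedback keeps its value

**Proposition 7.1.** *Let $c_h=1$ and $0<r<1$, and let $\mathbf e_h$ denote the coordinate vectors of $\mathbb R^H$.*

*(a) If $\Gamma=\{\max_h\rho_h\ge r\}$ and the model is restricted so that response is independent of the outcome, then*
$$\limsup BV_R(B)\le\frac1{4r},\qquad \liminf BV_S(B)\ge\frac H{4r}.$$

*(b) If nonresponse is unrestricted and $\Gamma=\{r\mathbf e_1,\dots,r\mathbf e_H\}$, then*
$$\limsup BE_R(B)\le\frac r4,\qquad \liminf BE_S(B)\ge\frac{Hr}4 .$$

*Proof.* For both upper bounds, contact each channel $\lceil B^{2/3}\rceil$ times and spend the rest on one with the most responses. Outside an event of probability $o(1/B)$, this gives at least $(r-o(1))B$ responses in (a), and it finds the responding channel in (b). Use the respondent mean in (a) and the empirical version of (4.3) in (b).

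For the lower bound in (a), take $\rho=r\mathbf e_h$ with $h$ uniform, and independently $p\sim\mathrm{Beta}(\alpha,\alpha)$. A static design obtains $N$ responses, where $N$ is independent of $p$ and $\mathbb EN\le rB/H$. Its Bayes risk is at least the expected posterior variance,
$$\mathbb E\,\frac{\alpha}{2(2\alpha+1)(N+2\alpha)}.$$
Apply Jensen's inequality, let $B\to\infty$, and then let $\alpha\to\infty$.

For (b), choose $h$ and a sign uniformly, and set
$$q_{h1}=r/2\pm\delta,\qquad q_{h0}=r/2\mp\delta,\qquad p=1/2\pm(\eta+\delta).$$
Given $h$ and the schedule, let $P_\pm$ be the two laws of the data. By Cauchy–Schwarz, the Bayes risk satisfies
$$(\eta+\delta)^2\sum\frac{2P_+P_-}{P_++P_-}\ \ge\ (\eta+\delta)^2\Big(\sum\sqrt{P_+P_-}\Big)^2=(\eta+\delta)^2\Big(1-r+\sqrt{r^2-4\delta^2}\Big)^{2n_h}.$$
Since $\mathbb En_h\le B/H$, Jensen's inequality allows us to replace $n_h$ by $B/H$. The choice $\delta=rH/(4\eta B)$ gives $\eta^2+rH/(4B)+o(1/B)$. ∎

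## 8. Discussion

Suppose it is known only that some channel reaches response rate $r\in(0,1)$, and that costs are equal. Under ignorable nonresponse, response feedback saves a factor $H$ of the budget. Once nonresponse may be arbitrarily informative, response and outcome feedback together save a vanishing fraction of it. In this experiment, the asymptotic minimax case for adaptation thus depends on restricting the selection mechanism.

The results hold for a fixed number of channels and do not assert equality at a finite budget. The required budget may be very large, since the constants grow quickly with $H$ and $1/\varepsilon$ and several errors decay only in powers of $\log B$. When $W$ is empty, the attaining estimators accept high variance in exchange for low bias. Restricting the analyst to plug-in estimators could change the comparison. Every contact also draws a fresh unit, so callbacks to the same person are not covered.

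Two questions remain within the model. In Theorem 4.2(b), the logarithmic factor is only bounded between $\Lambda^{-3/2}$ and $\Lambda^{-1/2}$, and the equivalence is proved without identifying a leading constant. For sets that are not upward closed, Proposition 7.1 shows that response feedback can help. We have not determined whether outcome feedback can then give a further leading-order gain.
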